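# Private Deep Learning Beyond the Central Limit: Exact Asymptotics of the Whole Privacy Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks are commonly made private by training with noisy gradients on random mini-batches. Bu, Dong, Long, and Su showed that $T$ iterations at sampling rate $p\asymp T^{-1/2}$ are asymptotically Gaussian differentially private, and that this limit improves on the moments accountant at each fixed $\epsilon$. Their theorem does not control the relative error in $\delta$ when $\delta$ tends to zero. Under the same assumptions, we give a closed-form expression that equals the true $\delta$ up to a factor $1+O(T^{-c})$, simultaneously for all $\epsilon\ge0$. It is a weighted sum of shifted Gaussian privacy curves whose first term is the central limit approximation. We locate the exact value of $\epsilon$ at which that first term stops being accurate. We also show that the moments accountant, every conversion from Rényi differential privacy, and the saddle-point approximation can overstate $\delta$ by a superpolynomial factor. Finally, we give a guarantee that holds for every finite $T$, is always strictly better than the moments accountant, and has the same uniform accuracy as the closed form.

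## 1 Introduction

Deep learning models are routinely fitted to personal records. The standard protection is to clip the gradients in each mini-batch and add Gaussian noise to their sum [1]. The resulting guarantee is a curve: for each $\epsilon$, there is a smallest $\delta_T(\epsilon)$ for which $T$ iterations are $(\epsilon,\delta)$-differentially private (DP) in the worst case. A formula for this curve shows how privacy depends on the sampling rate $p$, the noise scale $\sigma$, and the length of training.

Bu, Dong, Long, and Su [4] obtained such a formula from a central limit theorem (CLT). If $p\sqrt T$ tends to a positive constant, training is asymptotically $\mu$-Gaussian differentially private (GDP) with $\mu=p\sqrt{T(e^{1/\sigma^2}-1)}$. At every fixed $\epsilon$, the corresponding $\delta$ is asymptotically smaller than that of the moments accountant.

This result has two limitations. Fixing $\epsilon$ keeps $\delta$ bounded away from zero, whereas meaningful guarantees have very small $\delta$. In addition, a limit is not an upper bound, and the formula is known to under-report the privacy loss [14].

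We address both. Write $\delta(\epsilon;\mu)$ for the privacy curve of $\mu$-GDP. Our main theorem says that

$$
\boxed{\;\delta_T(\epsilon)\sim\sum_{k=0}^T\binom Tk p^k\,\delta\!\left(\epsilon+k\log\tfrac1p;\ \sqrt{\left(1-\tfrac kT\right)\mu^2+\tfrac{k}{\sigma^2}}\right)\;}
$$

uniformly for $\epsilon\le T^{1/3}$. With an explicit extra factor in each term, it holds uniformly for all $\epsilon\ge0$. The $k$th term describes runs in which exactly $k$ iterations leak an unusually large amount. Our contributions are as follows.

**A closed form for the whole curve.** The relative error is polynomially small in $T$, however small $\delta$ is (Theorem 1). This contains the limit theorem of [4] for noisy training and requires no further assumption.

**A guarantee for finite $T$.** We give upper and lower bounds that are valid for all $p,\sigma,T,\epsilon$. The upper bound is strictly below the moments accountant. In the regime of [4], the ratio of the two bounds tends to one uniformly in $\epsilon$ (Theorem 2).

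**Sharp comparisons.** The CLT is accurate up to an explicit threshold of order $\log T$, and it fails across a window of width $1/\log T$ (Theorem 3). We also compute the exact loss of the moments accountant in the exponent of $\delta$ (Theorem 4).

Section 2 fixes notation and Section 3 states the results. Section 4 gives an example and Section 5 lists open questions. All proofs are in the appendices.

### 1.1 Related Work

GDP and its central limit theorem are due to Dong, Roth, and Su [11]. Edgeworth expansions refine the limit [21], and the Edgeworth accountant [19] supplies finite-sample error bounds. Those errors are additive, so they give no relative accuracy once $\delta$ is superpolynomially small. Feldman and Shenfeld [13] approximate subsampled compositions by GDP up to a shift in $\epsilon$ and an additive term in $\delta$; see the summary in [12, Section 7]. Numerical accountants [14, 15] evaluate the curve accurately at given parameters but do not yield a formula.

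A second line of work improves the conversion from moments to $(\epsilon,\delta)$-DP [3, 6], culminating in the optimal conversion of Riess et al. [18]. It is known that Rényi divergences of subsampled mechanisms grow abruptly beyond a critical order [20]. Theorem 4 determines what the true curve does in the corresponding range.

The closest analytic method is the saddle-point accountant of Alghamdi et al. [2]. It tilts the privacy loss exponentially and applies a normal approximation with a Berry–Esseen bound. We borrow this use of tilting. Their method uses one tilt for the entire run, while we use a separate tilt for each number of large losses.

Several other ingredients are classical. Splitting a sum according to its large summands is standard for heavy tails [10], and several large summands are known to matter when the tails are truncated [7, 9]. Our normal approximation is the Stein kernel bound that goes back to Cacoullos, Papathanasiou, and Utev [5]. The shape of the boxed formula resembles Merton's price for an option on a jump diffusion [17].

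## 2 Preliminaries

### 2.1 $f$-Differential Privacy

Two datasets are neighbors if one is obtained from the other by deleting a record. An algorithm is $f$-DP if every test between its outputs on neighboring datasets with type I error $\alpha$ has type II error at least $f(\alpha)$ [11]. The case of $(\epsilon,\delta)$-DP corresponds to

$$
f_{\epsilon,\delta}(\alpha)=\max\{0,\ 1-\delta-e^\epsilon\alpha,\ e^{-\epsilon}(1-\delta-\alpha)\}.
$$

A curve $\delta(\cdot)$ of such guarantees is therefore equivalent to $f[\delta]$-DP, where $f[\delta]=\sup_{\epsilon\ge0}f_{\epsilon,\delta(\epsilon)}$.

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. The curve of $\mu$-GDP is

$$
\delta(\epsilon;\mu)=\mathbb E\big(e^{\mu Z-\mu^2/2}-e^\epsilon\big)_+=\Phi\Big(-\frac\epsilon\mu+\frac\mu2\Big)-e^\epsilon\,\Phi\Big(-\frac\epsilon\mu-\frac\mu2\Big).
$$

### 2.2 NoisySGD and NoisyAdam

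At each of $T$ iterations, these algorithms select every record independently with probability $p\in(0,1)$. They clip the selected gradients, sum them, and add Gaussian noise whose standard deviation is $\sigma$ times the clipping norm. The weights are computed from the noisy sums, with any normalization fixed in advance. Set

$$
s=\frac1\sigma,\quad q=1-p,\quad \ell=\log\frac1p,\quad a=p^2(e^{s^2}-1),\quad \mu^2=Ta,\quad r=\frac{\mu^2}{s^2}.
$$

Let $P=\mathcal N(0,1)$ and $Q=q\,\mathcal N(0,1)+p\,\mathcal N(s,1)$. Under $P$, their likelihood ratio is

$$
X=q+pW,\qquad W=e^{sZ-s^2/2}.
$$

Let $L=X_1\cdots X_T$ be a product of independent copies of $X$, and define

$$
\delta_T(\epsilon)=\max\big\{\mathbb E(L-e^\epsilon)_+,\ \mathbb E(1-e^\epsilon L)_+\big\}.
$$

Both algorithms are $(\epsilon,\delta_T(\epsilon))$-DP for all $\epsilon\ge0$. This is the dual form of [4, Theorem 3]. It cannot be improved in general when all noisy sums are released [16, Proposition 9].

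The two analyses compared in [4] are $\delta_{\mathtt{CLT}}(\epsilon)=\delta(\epsilon;\mu)$ and the moments accountant

$$
\delta_{\mathtt{MA}}(\epsilon)=\inf_{\lambda>1}\mathcal M(\lambda)e^{-(\lambda-1)\epsilon},\qquad \mathcal M(\lambda)=\max\{\mathbb EX^\lambda,\mathbb EX^{1-\lambda}\}^T.
$$

Our asymptotic statements use the assumption of that paper:

$$
\sigma\text{ is fixed, and }p\sqrt T\to\nu\in(0,\infty)\text{ as }T\to\infty.\tag{1}
$$

## 3 Privacy Analyses of the Algorithms

### 3.1 A Closed Form for the Whole Curve

Call iteration $t$ a *jump* if $X_t>2$. The other iterations together behave like a Gaussian mechanism. At a jump that contributes appreciably to $\delta_T$, the variable $X_t$ is close to $pW_t$. Such an iteration behaves like a Gaussian mechanism without subsampling, with its privacy loss reduced by $\ell$.

This suggests the following definitions. For $0\le k\le T$, let

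$$
\mu_k^2=(T-k)a+ks^2,\qquad \lambda_k=\frac{\epsilon+k\ell}{\mu_k^2}+\frac12 .
$$

To correct for the difference between $X_t$ and $pW_t$, put

$$
u(\lambda)=\frac qp\,e^{-(\lambda-1)s^2},\qquad u_k=\min\{u(\lambda_k),p^{3/4}\},
$$

$$
\rho_k=\lambda_ku_k+\frac{u_k^2}{2}\Big[\lambda_k(\lambda_k-1)e^{s^2}-\lambda_k^2-\Big(\lambda_ks-\frac1s\Big)^2\Big].
$$

Finally, define

$$
\delta_{\mathtt{MIX}}(\epsilon)=\sum_{k=0}^T\binom Tk p^k e^{k\rho_k}\,\delta(\epsilon+k\ell;\mu_k).\tag{2}
$$

**Theorem 1 (Uniform asymptotics).** *Under (1), there is a constant $c=c(\sigma,\nu)>0$ such that*

$$
\sup_{\epsilon\ge0}\left|\frac{\delta_T(\epsilon)}{\delta_{\mathtt{MIX}}(\epsilon)}-1\right|=O(T^{-c}).
$$

*On $0\le\epsilon\le T^{1/3}$, the same holds with every $\rho_k$ replaced by zero.*

The term $k=0$ of (2) is $\delta_{\mathtt{CLT}}$. At fixed $\epsilon$, the sum of the other terms vanishes in the limit, and we recover the limit theorem of [4].

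The result also has an $f$-DP form. The quantity $1-f_{\epsilon,\delta}(\alpha)$ is a minimum of affine functions of $\delta$ with nonnegative coefficients. Multiplicative errors in $\delta$ therefore carry over, giving

$$
\sup_{0<\alpha\le1}\left|\frac{1-f[\delta_T](\alpha)}{1-f[\delta_{\mathtt{MIX}}](\alpha)}-1\right|=O(T^{-c}).
$$

Thus (2) determines the $f$-DP bound on the power of an attack at every false positive rate, however small.

### 3.2 A Guarantee for Finite $T$

Like the CLT, formula (2) is an approximation. The same decomposition also gives certified bounds. For $\lambda>1$, let

$$
A(\lambda)=\mathbb E[X^\lambda;X\le2],\qquad B(\lambda)=\mathbb E[X^\lambda;X>2],\qquad R(\lambda)=\mathbb EX^{1-\lambda}.
$$

Each integrand, once normalized, defines a tilted probability measure. Let $\xi_A$ and $\xi_B$ denote $\log X$ under the first two measures, and let $\xi_R$ denote $-\log X$ under the third.

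For $F\in\{A,B,R\}$, the variable $\xi_F$ has mean $(\log F)'$, variance $(\log F)''$, and a density $g$ that is positive exactly on an interval. Define its *Stein kernel* and the variance of that kernel by

$$
\tau_F(y)=\frac1{g(y)}\int_y^\infty(t-\mathbb E\xi_F)\,g(t)\,dt,\qquad \Sigma_F=\operatorname{Var}\tau_F(\xi_F).
$$

All these quantities concern a single iteration.

We use an index $k\in\{0,\dots,T\}$ for the number of jumps, and one more index, written $-$, for the second expectation in $\delta_T$. Set

$$
F_k=A^{T-k}B^k,\quad \Sigma_k=(T-k)\Sigma_A+k\Sigma_B,\qquad F_-=R^T,\quad \Sigma_-=T\Sigma_R.
$$

For every index, define the following functions of $\lambda$:

$$
\Gamma_k=F_ke^{-(\lambda-1)\epsilon},\quad d_k=(\log F_k)'-\epsilon,\quad v_k=(\log F_k)'',\quad \omega_k=\frac{2\sqrt{\Sigma_k}}{v_k}.
$$

The function $h_\lambda(y)=e^{-\lambda y}(e^y-1)_+$ has maximum $\gamma_\lambda=\lambda^{-1}(1-1/\lambda)^{\lambda-1}$. Its Gaussian average is explicit:

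$$
\mathcal G(\lambda,d,v):=\mathbb Eh_\lambda(d+\sqrt vZ)=N(\lambda-1)-N(\lambda),\qquad N(t)=e^{-td+t^2v/2}\,\Phi\Big(\frac{d-tv}{\sqrt v}\Big).
$$

Writing $\mathcal G_k=\mathcal G(\lambda,d_k,v_k)$, let

$$
\overline D_k=\inf_{\lambda>1}\Gamma_k\min\{\gamma_\lambda,\ \mathcal G_k+\gamma_\lambda\omega_k\},\qquad
\underline D_k=\sup_{\lambda>1}\Gamma_k\,(\mathcal G_k-\gamma_\lambda\omega_k)_+,
$$

$$
\overline\delta(\epsilon)=\max\Big\{\sum_{k=0}^T\binom Tk\overline D_k,\ \overline D_-\Big\},\qquad
\underline\delta(\epsilon)=\sum_{k=0}^T\binom Tk\underline D_k.
$$

**Theorem 2 (Certified bounds).**

*(a) For all $p\in(0,1)$, $\sigma>0$, $T\ge1$, and $\epsilon\ge0$,*

$$
\underline\delta(\epsilon)\le\delta_T(\epsilon)\le\overline\delta(\epsilon)\le\inf_{\lambda>1}\gamma_\lambda\mathcal M(\lambda)e^{-(\lambda-1)\epsilon}<\delta_{\mathtt{MA}}(\epsilon).
$$

*In particular, NoisySGD and NoisyAdam are $(\epsilon,\overline\delta(\epsilon))$-DP.*

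*(b) Under (1), $\sup_{\epsilon\ge0}\overline\delta(\epsilon)/\underline\delta(\epsilon)=1+O(T^{-c})$.*

The fourth expression in (a) is the improved Rényi conversion of [6, Proposition 12]. The optimizations over $\lambda$ need not be solved exactly, since every choice gives valid bounds.

### 3.3 Comparisons with the CLT and the Moments Accountant

We first determine when the first term of (2) suffices. Let $\bar\mu=\sqrt{\mu^2+s^2}$ and

$$
\epsilon^*=\sigma^2\mu(\mu+\bar\mu)\log\frac1p-\frac32\mu\bar\mu .
$$

**Theorem 3 (Comparison with the CLT).** *Assume (1), and let $\epsilon\ge0$ vary with $T$ so that $\ell(\epsilon-\epsilon^*)/(\mu\bar\mu)\to t\in[-\infty,\infty]$. Then*

$$
\frac{\delta_T(\epsilon)}{\delta_{\mathtt{CLT}}(\epsilon)}\to1+\kappa e^t,\qquad\text{where }\kappa=\nu^2e^{s^2}\lim_{T\to\infty}\frac{\bar\mu}{\mu}.
$$

By passing to subsequences, the CLT has vanishing relative error if and only if $(\epsilon^*-\epsilon)\log T\to+\infty$.

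The next theorem compares exponents. We say that a sequence $\delta$ has *rate* $I$ if $\delta=\exp\{-(I+o(1))\sigma^2\ell^2\}$.

**Theorem 4 (Comparison with the moments accountant).** *Assume (1) and $\epsilon/\ell\to x\in(0,\infty)$, and let $r$ stand for its limit. The rates of $\delta_T$, $\delta_{\mathtt{CLT}}$, and $\delta_{\mathtt{MA}}$ are, respectively,*

$$
I(x)=\min_{k=0,1,2,\dots}\frac{(x+k)^2}{2(r+k)},\qquad
I_{\mathtt{CLT}}(x)=\frac{x^2}{2r},\qquad
I_{\mathtt{MA}}(x)=\begin{cases}x^2/(2r),&x\le2r,\\ 2(x-r),&x>2r.\end{cases}
$$

*Moreover, each of the following is at least $\exp\{-(I_{\mathtt{MA}}(x)+o(1))\sigma^2\ell^2\}$:*

1. *any valid $\delta$ deduced solely from the Rényi DP guarantees of the pair $(P^T,Q^T)$ at all orders $\lambda\ge1/2$;*
2. *the saddle-point approximation [2, Eq. (7)].*

For $x>2r$, direct algebra gives

$$
I(x)-I_{\mathtt{MA}}(x)=\min_{k\ge0}\frac{(x-2r-k)^2}{2(r+k)}.
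$$

Unless $x-2r$ is an integer, these methods therefore overstate $\delta$ by a factor $\exp\{\Omega(\log^2T)\}$. The guarantee of Theorem 2 overstates it by a factor tending to one.

## 4 An Example

Suppose $\sigma\mu\to1$, so that $r=1$. The table evaluates the rates in Theorem 4. A larger rate means a smaller reported $\delta$.

| $x=\epsilon/\log(1/p)$ | Dominant $k$ | Moments accountant | True rate | CLT |
|---|---|---|---|---|
| 2 | 0 | 2 | 2 | 2 |
| 2.4 | 0 | 2.8 | 2.88 | 2.88 |
| 2.5 | 1 | 3 | 3.0625 | 3.125 |
| 3 | 1 | 4 | 4 | 4.5 |
| 3.5 | 2 | 5 | 5.0417 | 6.125 |

The moments accountant first loses the correct rate beyond $x=2$. The CLT remains accurate until $x=1+\sqrt2$, after which it claims too much privacy.

For general $r$, the function $I$ is continuous and strictly increasing, so it can be inverted. When $\log(1/\delta)\asymp\log^2T$, the smallest valid $\epsilon$ satisfies

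$$
\epsilon\sim\max_{k\ge0}\Big\{\sqrt{2(\mu^2+k/\sigma^2)\log(1/\delta)}-k\log(1/p)\Big\}.
$$

## 5 Discussion

In the regime of [4], the entire privacy curve of noisy training is asymptotically a weighted sum of Gaussian curves. The CLT keeps only the first term. The moments accountant bounds all terms with a single moment order. Treating the terms separately removes both sources of error.

Our results are theoretical, and we report no experiments. The constants in Theorems 1 and 2(b) are not optimized, and convergence may be slow for small $\sigma$. A guarantee for a particular training run should come from Theorem 2(a) or a certified numerical accountant, rather than from (2).

It would be useful to have analogues of (2) when $p\sqrt T$ tends to zero or infinity, or when $\sigma$ decreases with $T$. Time-dependent noise is another natural case, since the jumps should then concentrate on the least noisy iterations.

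## A Omitted Details in Sections 3.1 and 3.2

### A.1 Proof of Theorem 2(a)

Let $D_k$ be the expectation of $(L-e^\epsilon)_+$ restricted to the event that the jumps are exactly iterations $1,\dots,k$. Let $D_-=\mathbb E(1-e^\epsilon L)_+$. By symmetry,

$$
\delta_T=\max\Big\{\sum_{k=0}^T\binom TkD_k,\ D_-\Big\}.
$$

Changing to the tilted measures gives, for every index and every $\lambda>1$,

$$
D_k=\Gamma_k\,\mathbb Eh_\lambda(S-\epsilon).\tag{3}
$$

Here $S=\sum_i\xi_i$ is a sum of $T-k$ copies of $\xi_A$ and $k$ copies of $\xi_B$, all independent. For the index $-$, it is a sum of $T$ independent copies of $\xi_R$.

We use Stein's bound [8, Lemma 2.4]: for bounded $h$, the equation $g'(y)-yg(y)=h(y)-\mathbb Eh(Z)$ has a bounded solution with $\|g'\|_\infty\le2\|h-\mathbb Eh(Z)\|_\infty$. Take $h(y)=h_\lambda(d_k+\sqrt{v_k}\,y)$, so that $\|g'\|_\infty\le2\gamma_\lambda$.

By Fubini's theorem, $\mathbb E[(\xi_i-\mathbb E\xi_i)\phi(\xi_i)]=\mathbb E[\tau_i(\xi_i)\phi'(\xi_i)]$ for Lipschitz $\phi$. In particular, $\mathbb E\tau_i(\xi_i)=\operatorname{Var}\xi_i$. Apply the identity to each summand of $U=(S-\mathbb ES)/\sqrt{v_k}$, conditionally on the others. Then

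$$
|\mathbb Eh_\lambda(S-\epsilon)-\mathcal G_k|
=\Big|\mathbb E\Big[g'(U)\Big(1-\frac1{v_k}\sum_i\tau_i(\xi_i)\Big)\Big]\Big|\le\gamma_\lambda\omega_k,
$$

by Cauchy–Schwarz and independence. Together with (3) and $0\le h_\lambda\le\gamma_\lambda$, this gives $\underline D_k\le D_k\le\overline D_k$. The first two inequalities follow.

For the third, use $\overline D_k\le\gamma_\lambda\Gamma_k$ with a common $\lambda$, and sum by the binomial theorem.

For the last, note that $\mathcal M(\lambda)e^{-(\lambda-1)\epsilon}$ is continuous on $[1,\infty)$ and tends to infinity, because $X$ is unbounded. If its minimum is attained at some $\lambda>1$, strictness follows from $\gamma_\lambda<1$. Otherwise $\delta_{\mathtt{MA}}=1$. Strictness then follows by taking $\lambda$ close to $1$, where $\log\gamma_\lambda\sim(\lambda-1)\log(\lambda-1)$ and $\log\mathcal M(\lambda)=O(\lambda-1)$. ∎

### A.2 Proof of Theorems 1 and 2(b)

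From now on we assume (1) and take $T$ large, so that $T\asymp p^{-2}$ and $r\asymp1$. Positive constants $c,C$ may change from line to line. They depend only on $\sigma$, $\nu$, and quantities declared fixed. Neither these constants nor the required size of $T$ depends on $\epsilon$, $k$, or $\lambda$.

**The Gaussian model.** Define

$$
\hat A(\lambda)=e^{a\lambda(\lambda-1)/2},\qquad \hat B(\lambda)=\mathbb E(pW)^\lambda=p^\lambda e^{s^2\lambda(\lambda-1)/2}.
$$

Completing the square gives

$$
\hat\Gamma_k(\lambda):=\hat A^{T-k}\hat B^ke^{-(\lambda-1)\epsilon}
=p^k\exp\Big\{\frac{\mu_k^2}2\big[(\lambda-\lambda_k)^2-(\lambda_k-1)^2\big]\Big\}.\tag{4}
$$

Tilting a normal variable as in (3) shows that, for every $\lambda>1$,

$$
\hat D_k:=p^k\delta(\epsilon+k\ell;\mu_k)=\hat\Gamma_k(\lambda)\,\mathcal G\big(\lambda,\mu_k^2(\lambda-\lambda_k),\mu_k^2\big)\le\hat\Gamma_k(\lambda).\tag{5}
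$$

Write $J_k=\binom Tke^{k\rho_k}\hat D_k$, so that $\delta_{\mathtt{MIX}}=\sum_kJ_k$.

The function $\lambda(\lambda-1)h_\lambda$ is the density of $H_\lambda=E_1/(\lambda-1)+E_2/\lambda$, where $E_1,E_2$ are independent standard exponentials. Hence

$$
\mathcal G(\lambda,d,v)=\frac{\mathbb E\,\varphi\big((H_\lambda-d)/\sqrt v\big)}{\lambda(\lambda-1)\sqrt v}.\tag{6}
$$

Consider the region $\lambda\ge2$, $v\ge c$, $|d|\le C\sqrt v$. There the numerator is bounded below and has bounded derivatives in the coordinates $(\lambda,d/\sqrt v,\log v)$. On this region, therefore,

$$
\mathcal G\asymp\lambda^{-2}v^{-1/2},\qquad \log\mathcal G\text{ is Lipschitz in }(\lambda,d/\sqrt v,\log v).\tag{7}
$$

We also have

$$
|\rho_k|\le C\lambda_ku_k\le C\ell p^{3/4}.\tag{8}
$$

For the second inequality, use $u_k\le p^{3/4}$ when $\lambda_k\le2\ell/s^2$, and note that $\lambda u(\lambda)$ decreases beyond that point. The first then follows from $\lambda_k\ge1/2$. In particular, $2^{-k}\le e^{k\rho_k}\le2^k$.

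**Rescaled variables.** Put $x=\epsilon/\ell$, $\Lambda=\ell^2/s^2$, and

$$
\mathcal I_k(\theta)=\theta(x+k)-\frac{(r+k)\theta^2}2,\qquad
\theta_k=\frac{x+k}{r+k},\qquad
I_k=\mathcal I_k(\theta_k)=\frac{(x+k)^2}{2(r+k)}.
$$

Since $\mu_k^2=s^2(r+k-rk/T)$,

$$
1-\frac rT\le\frac{\mu_k^2}{s^2(r+k)}\le1,\qquad
\frac{\theta_k\ell}{s^2}\le\lambda_k-\frac12\le\Big(1+\frac CT\Big)\frac{\theta_k\ell}{s^2}.\tag{9}
$$

Writing $x+k=(x-r)+(r+k)$ gives

$$
I_k-I_j=\frac{k-j}2\Big(1-\frac{(x-r)^2}{(r+j)(r+k)}\Big).\tag{10}
$$

Given fixed $K\ge8$ and $\eta\in(0,1/2)$, call $k$ *good* if both of the following hold, and *bad* otherwise:

- $\theta_k\le K$ or $k=T$;
- $k=0$; or $1\le k\le K$ and $\theta_k\ge1+\eta$; or $k>K$ and $\theta_k\ge9/5$.

We need three lemmas, proved in Section A.4.

**Lemma A.1 (Good terms).** *Uniformly over good $k$, both $\overline D_k$ and $\underline D_k$ equal $e^{k\rho_k}\hat D_k(1+O(p^c))$. If $0$ is good, then also $\overline D_-=\hat D_0(1+O(p^c))$.*

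**Lemma A.2 (Rough bounds).** *Fix any $K>0$. For all $k$ and $0<\theta\le K$,*

$$
\binom Tk\big(\overline D_k+2^k\hat D_k\big)\le\exp\{-\Lambda\mathcal I_k(\theta)+C(k+1)\ell\}.
$$

*The bound for $k=0$ also holds for $\overline D_-$. If $\theta_k\le K$, then $J_k\ge\exp\{-\Lambda I_k-C(k+1)\ell\}$.*

**Lemma A.3 (Bad terms).** *The constants $K$ and $\eta$ can be fixed so that the following holds. Let $x\le5T$, and let $j$ minimize $I_k$ over $0\le k\le T$. Then $\theta_j\le K$, $j\le Cx$, and every bad $k$ satisfies*

$$
\mathcal I_k(\min\{\theta_k,K\})\ge I_j+c(1+x+k).
$$

*Proof of Theorems 1 and 2(b).* We show that $\overline\delta$ and $\underline\delta$ both equal $\delta_{\mathtt{MIX}}(1+O(p^c))$. By Theorem 2(a), the same then holds for $\delta_T$.

*Case $x\le5T$.* Lemmas A.2 and A.3 give

$$
\delta_{\mathtt{MIX}}\ge J_j\ge\exp\{-\Lambda I_j-C(1+x)\ell\}.
$$

They consequently give

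$$
\sum_{k\text{ bad}}\binom Tk\big(\overline D_k+2^k\hat D_k\big)
\le\delta_{\mathtt{MIX}}\sum_{k\ge0}e^{-(c\Lambda-C\ell)(1+x+k)}
\le e^{-c\ell^2}\delta_{\mathtt{MIX}}.\tag{11}
$$

If $0$ is bad, the same bound holds for $\overline D_-$. Lemma A.1 handles all remaining terms, which proves the claim in this case.

*Case $x>5T$.* The index $T$ is good, so it suffices to show that all other terms are negligible. Since $\mu_k^2\le Ts^2$, every $\lambda_k$ is at least $5\ell/s^2$. By (8), $k|\rho_k|\le CT\ell p^4=O(1)$.

Take $\lambda=\lambda_T\ge6\ell/s^2$. Lemma A.5 below gives $(B/\hat B)^T\asymp1$. We also have $A\le2^\lambda$ and

$$
\log\hat B\ge\log(\hat B/\hat A)=\lambda\big[(\lambda-1)(s^2-a)/2-\ell\big]\ge\lambda(\ell+2).
$$

Thus both $A/B$ and $\hat A/\hat B$ are at most $p^\lambda$. Using $\overline D_k\le\Gamma_k(\lambda)$, the binomial theorem, (5), and (7), we get

$$
\sum_{k<T}\Big[\binom Tk\overline D_k+J_k\Big]
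\le C\hat\Gamma_T(\lambda)\big[(1+p^\lambda)^T-1\big]
\le C\lambda^2T^{3/2}p^\lambda J_T=O(p)J_T.
$$

Finally, $R(\lambda')\le q^{1-\lambda'}$ for all $\lambda'>1$, and $\epsilon>T\log(1/q)$. Letting $\lambda'\to\infty$ shows that $\overline D_-=0$.

*Removing $\rho_k$.* Let $\epsilon\le T^{1/3}$. Bound (11) covers the bad terms with or without the factor $e^{k\rho_k}$. A good $k\ge1$ has $\theta_k\ge1+\eta$, and hence $k\le x/\eta$. By (8), $k|\rho_k|\le C\epsilon p^{3/4}=O(T^{-1/24})$. ∎

### A.3 Estimates for One Iteration

**Lemma A.4 (Ordinary iterations).** *Fix $K'>0$. For $F\in\{A,R\}$ and $1<\lambda\le K'\ell$, the function $\log(F/\hat A)$ and its first two derivatives are $O(\ell^3p^3)$. Moreover, $\Sigma_F=O(p^4)$.*

**Lemma A.5 (Jumps).** *Fix $\eta>0$ and let $\lambda\ge(1+\eta)\ell/s^2$. Write $u=u(\lambda)$, $\zeta=\lambda u$, and $b=\log(B/\hat B)$. Then*

$$
b=\lambda u+\frac{u^2}2\big[\lambda(\lambda-1)e^{s^2}-\lambda^2\big]+O(\zeta^3),
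$$

$$
b'=u(1-\lambda s^2)+O(\zeta^2),\qquad b''=O(\zeta),\qquad \Sigma_B=O(\zeta^2).
$$

In both proofs, $O^*(\beta)$ denotes a function of $z$ bounded in absolute value by $C\beta e^{C|z|}$. Its expectation at $z=Z$ is $O(\beta)$.

We will use the following formula. Suppose $\xi=\psi(z)$, where $\psi'>0$ and $z$ has density proportional to $w\varphi$. If $m=\mathbb E\xi$, a change of variables gives, wherever $w(z)>0$,

$$
\tau(\psi(z))=\psi'(z)\int_z^\infty(\psi(y)-m)\frac{w(y)\varphi(y)}{w(z)\varphi(z)}\,dy.\tag{12}
$$

The integral over the whole line is zero, so for $z<0$ we replace $\int_z^\infty$ by $-\int_{-\infty}^z$. With this convention, $\varphi(y)/\varphi(z)\le e^{-(y-z)^2/2}$ on the range of integration. Integration against this ratio therefore preserves $O^*$ bounds. Changing the sign of $\xi$ leaves the random variable $\tau(\xi)$ unchanged.

*Proof of Lemma A.4.* Let $\psi=\log X$, viewed as a function of $z$. Taylor's theorem gives

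$$
\psi=p(W-1)-\tfrac12p^2(W-1)^2+O^*(p^3).
$$

Hence $\mathbb E\psi=-a/2+O(p^3)$ and $\mathbb E\psi^2=a+O(p^3)$. Both $\psi$ and $\psi'=spW/X$ are $O^*(p)$.

For $A$, take $t=\lambda$ and $w=e^{t\psi}\mathbf 1\{X\le2\}$. For $R$, take $t=1-\lambda$ and $w=e^{t\psi}$. In both cases,

$$
w=1+t\psi+\tfrac12t^2\psi^2+O^*(\ell^3p^3).
$$

Indeed, if $|z|\le\ell/(2s)$, then $X\le2$ and $|t\psi|\le1$, so Taylor's theorem applies. Otherwise every fixed power of $1/p$ is $O^*(1)$. Since $w\le2^\lambda\le p^{-C}$, each term on both sides is then $O^*(\ell^3p^3)$.

It follows that, up to errors $O(\ell^3p^3)$,

$$
\mathbb Ew=1+\tfrac12t(t-1)a,\qquad \mathbb E\psi w=(t-\tfrac12)a,\qquad \mathbb E\psi^2w=a.
$$

So, up to the same errors, $\log F=a\lambda(\lambda-1)/2$, the mean of $\xi_F$ is $(\lambda-1/2)a$, and its variance is $a$. This proves the first assertion.

On the range of integration in (12), we claim that $w(y)/w(z)\le Ce^{C|y|}$. For $A$, this holds because $w=O^*(1)$ and $w\ge q^\lambda\ge1/2$ on its support. For $R$ and $z\ge0$, it holds because $w$ decreases. For $R$ and $z<0$, it holds because $w(z)\ge1$. Therefore $\tau=O^*(p^2)$, and $\Sigma_F\le\mathbb E[\tau^2w]/\mathbb Ew=O(p^4)$. ∎

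*Proof of Lemma A.5.* In this range $\log(1/u)\ge c\lambda$, so $\lambda\sqrt u\to0$ uniformly. After tilting by $W^\lambda$, we may write $\log(pW)=y_\lambda+sZ$, where

$$
y_\lambda=(\lambda-\tfrac12)s^2-\ell=(\log\hat B)'.
$$

Then $q/(pW)=uV$ with $V=e^{-sZ-s^2/2}$. Consequently $e^b=\mathbb Ew$, and $\xi_B$ has the form used in (12), with

$$
w=(1+uV)^\lambda\,\mathbf 1\Big\{uV<\frac q{2-q}\Big\},\qquad \psi=y_\lambda+sz+\log(1+uV).
$$

We have

$$
w=1+\lambda uV+\tfrac12\lambda(\lambda-1)u^2V^2+O^*(\zeta^3).
$$

For $|z|\le\log(1/u)/(2s)$, this is Taylor's theorem, since $uV\le\sqrt u$. For other $z$, it follows from $w\le2^\lambda$ and $2^\lambda u^{-3}\le e^{C|z|}$.

Now $\mathbb EV=1$, $\mathbb EV^2=e^{s^2}$, and $\mathbb EZV=-s$. Taking the logarithm of $\mathbb Ew$ gives the formula for $b$. Similarly,

$$
b'=\frac{\mathbb E[(\psi-y_\lambda)w]}{\mathbb Ew}=u-\lambda us^2+O(\zeta^2).
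$$

It follows that $(\psi-m)w=sz+O^*(\zeta)$. Also $\psi'=s/(1+uV)=s+O^*(\zeta)$. On the support, $w\ge1$, so $1/w=1+O^*(\zeta)$. Since $\int_z^\infty y\varphi(y)\,dy=\varphi(z)$, formula (12) yields $\tau=s^2+O^*(\zeta)$. Thus $\Sigma_B=O(\zeta^2)$ and $b''=\mathbb E\tau(\xi_B)-s^2=O(\zeta)$. ∎

### A.4 Proofs of Lemmas A.1–A.3

*Proof of Lemma A.1.* Since $\underline D_k\le\overline D_k$, it suffices to find one $\lambda$ for which

$$
\Gamma_k\mathcal G_k=e^{k\rho_k}\hat D_k(1+O(p^c)),\qquad \gamma_\lambda\omega_k=O(p^c)\,\mathcal G_k.\tag{13}
$$

For the indices $0$ and $-$, the target is $\hat D_0$, and we take $\lambda=\max\{\lambda_0,2\}=O(\ell)$. By Lemma A.4, the quantities $\log\Gamma_k$, $d_k$, and $v_k$ are within $O(\ell^3p)$ of $\log\hat\Gamma_0(\lambda)$, $\mu^2(\lambda-\lambda_0)$, and $\mu^2$. Also $\omega_k=O(p)$. Now (5) and (7) give (13).

Let $k\ge1$ be good, and put $\zeta=\lambda_ku(\lambda_k)$. By (9), $\zeta\le C\theta_k\ell\,p^{\theta_k-1}$. Therefore

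$$
\lambda_k\zeta=O(p^c),\qquad k\zeta^3=O(p^c).\tag{14}
$$

When $k>K$, the second estimate uses $\theta_k\ge9/5$, which gives $k\zeta^3\le CT\ell^3p^{12/5}$.

Choose

$$
\lambda=\lambda_k-\frac{k\,b'(\lambda_k)}{\mu_k^2}=\lambda_k+O(\zeta).
$$

Lemma A.5 applies between $\lambda$ and $\lambda_k$, with $b''=O(\zeta)$ throughout. If $k<T$, then $\lambda=O(\ell)$ and Lemma A.4 applies as well. If $k=T$, that lemma is not needed, and its error terms below are absent. By (4) and Taylor's theorem,

$$
\begin{aligned}
\log\Gamma_k(\lambda)&=\log\hat\Gamma_k(\lambda)+kb(\lambda)+O(\ell^3p)\\
&=\log\hat\Gamma_k(\lambda_k)+kb(\lambda_k)-\frac{k^2b'(\lambda_k)^2}{2\mu_k^2}+O(k\zeta^3+\ell^3p)\\
&=\log\hat\Gamma_k(\lambda_k)+k\rho_k+O(p^c).
\end{aligned}
$$

To justify the last line, suppose first that $k>K$. Then $u(\lambda_k)\le Cp^{4/5}$, so $u_k=u(\lambda_k)$. Substitute the expansions of Lemma A.5 and use $k^2/\mu_k^2=k/s^2+O(1)$. If $k\le K$, then $k\rho_k$ and the two terms it replaces are all $O(\zeta)$.

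The same lemmas give

$$
d_k=\mu_k^2(\lambda-\lambda_k)+kb'(\lambda)+O(\ell^3p)=O(k\zeta^2+\ell^3p),\qquad
v_k=\mu_k^2\big(1+O(\zeta+\ell^3p)\big).
$$

Thus $v_k\asymp k$. Since $\sqrt k\,\zeta^2=\sqrt{k\zeta^3\cdot\zeta}$, (14) gives $d_k/\sqrt{v_k}=O(p^c)$. By (7), $\mathcal G_k=\mathcal G(\lambda_k,0,\mu_k^2)(1+O(p^c))$. The first part of (13) now follows from (5).

For the second part, $\gamma_\lambda\le1/\lambda$ and (7) give

$$
\frac{\gamma_\lambda\omega_k}{\mathcal G_k}\le C\lambda\sqrt{\Sigma_k/v_k}\le C\lambda\big(p\,\mathbf 1\{k<T\}+\zeta\big)=O(p^c).\qquad∎
$$

*Proof of Lemma A.2.* Take $\lambda=1+\theta\ell/s^2$. At a jump $X\le2pW$, so $B\le2^\lambda\hat B$. Lemma A.4 then gives $\overline D_k\le\Gamma_k\le2^{k\lambda+1}\hat\Gamma_k$ and $\overline D_-\le2\hat\Gamma_0$. By (9),

$$
\log\hat\Gamma_k(\lambda)=-k\ell+\tfrac12\mu_k^2\lambda(\lambda-1)-(\lambda-1)(\epsilon+k\ell)\le-\Lambda\mathcal I_k(\theta)+C(k+1)\ell.
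$$

The upper bound follows from (5) and $\binom Tk\le e^{Ck\ell}$.

For the lower bound, apply (5) and (7) at $\lambda=\max\{\lambda_k,2\}$, noting that $\lambda_k<2$ is possible only for $k=0$. This gives $\hat D_k\ge c\,\hat\Gamma_k(\lambda_k)/(\ell^2\sqrt{k+1})$. By (4),

$$
\log\hat\Gamma_k(\lambda_k)=-k\ell-\frac{(\epsilon+k\ell)^2}{2\mu_k^2}+\frac{\epsilon+k\ell}2-\frac{\mu_k^2}8.\tag{15}
$$

By (9) and $I_k\le K^2(r+k)/2$, this is at least $-\Lambda I_k-C(k+1)\ell$. Finally, $J_k\ge2^{-k}\hat D_k$. ∎

*Proof of Lemma A.3.* The index $k=\min\{\lfloor x\rfloor,T\}$ satisfies $x+k\le2x$ and $r+k\ge\min\{r,1\}x/5$. Hence $I_j\le C_0x$, with $C_0$ independent of $K$ and $\eta$. Fix $K$, and then $\eta$, so that for all large $T$

$$
K\ge\max\{8,\,4C_0,\,r,\,1/r\},\qquad \eta^2(r+K)\le r/2.
$$

From $I_j=\theta_j(x+j)/2$ we get $\theta_j\le2C_0\le K$. From $I_j\ge j/(2(r+1))$ we get $j\le Cx$. A bad index falls into one of three cases.

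*Case $\theta_k>K$.* Here $\mathcal I_k(K)\ge K(x+k)/2$ and $x+k>Kr\ge1$. Therefore

$$
\mathcal I_k(K)-I_j\ge K(x+k)/4\ge1+x+k.
$$

In the other two cases $\theta_k<2$, so $1+x+k\le Ck$. It suffices to find an index $i$ with $I_k-I_i\ge ck$.

*Case $1\le k\le K$ and $\theta_k<1+\eta$.* Take $i=0$. The ratio $(x-r)^2/(r(r+k))$ is at most $r/(r+1)$ if $x\le r$. If $x>r$, it is at most $\eta^2(r+K)/r\le1/2$. Apply (10).

*Case $k>K$ and $\theta_k<9/5$.* Here $|x-r|\le\frac45(r+k)$. Take $i=\lceil3k/4\rceil$, so that $k-i\ge k/8$ and $(r+k)/(r+i)\le4/3$. By (10), $I_k-I_i\ge\frac k{16}\left(1-\frac{64}{75}\right)$. ∎

## B Omitted Details in Section 3.3

We keep the notation of Appendix A. If $x$ is bounded, then so are all $\theta_k\le\max\{1,x/r\}$. Lemma A.2 then gives

$$
\log J_k=-\Lambda I_k+O((k+1)\ell),\qquad 0\le k\le T.\tag{16}
$$

(The upper bound for $x=k=0$ is trivial.)

### B.1 Proof of Theorem 3

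By Theorem 1, it suffices to study $\sum_kJ_k/J_0$. Equations (10) and (16) give two facts:

- If $x\le2r$, then $I_k-I_0\ge ck$ for $k\ge1$, so $\sum_{k\ge1}J_k=o(J_0)$.
- If $(x-r)^2\le r(r+3/2)$, then $I_k-I_0\ge ck$ for $k\ge2$, so $\sum_{k\ge2}J_k=o(J_0)$.

Put $x^*=r+\sqrt{r(r+1)}>2r$, so that $\epsilon^*=x^*\ell-\frac32\mu\bar\mu$. The second fact applies for large $T$ whenever $t<\infty$. It remains to show that $J_1/J_0\to\kappa e^t$ when $x\ge2r$.

In this range, $\lambda_0$ and $\lambda_1$ tend to infinity and are comparable. By (6), $\mathcal G(\lambda_k,0,\mu_k^2)\sim(\sqrt{2\pi}\,\lambda_k^2\mu_k)^{-1}$ for $k=0,1$. Equations (5), (8), and (15) give

$$
\frac{J_1}{J_0}\sim Tp\,\frac{\lambda_0^2\,\mu}{\lambda_1^2\,\bar\mu}\exp\Big\{\Psi(\epsilon)+\frac\ell2-\frac{s^2}8\Big\},\qquad
\Psi(\epsilon)=\frac{\epsilon^2}{2\mu^2}-\frac{(\epsilon+\ell)^2}{2\mu_1^2}.\tag{17}
$$

We have $\mu_1^2=\bar\mu^2-a$ and $x^*/\mu=(x^*+1)/\bar\mu=(\mu+\bar\mu)/s^2$. Hence, for bounded $y$,

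$$
\Psi(x^*\ell+y)=\frac{y\ell}{\mu\bar\mu}+\frac{y^2s^2}{2\mu^2\bar\mu^2}+o(1),
$$

and at such points $\lambda_0/\lambda_1\sim\bar\mu/\mu$. If $t$ is finite, then $\Psi(\epsilon)=-\frac32\ell+t+\frac98s^2+o(1)$. Substituting in (17) and using $Tp^2\to\nu^2$ gives the limit $\kappa e^t$.

For $t=\pm\infty$, comparison with the point $\epsilon^*$ shows that $\log(J_1/J_0)=\Psi(\epsilon)-\Psi(\epsilon^*)+O(1)$. The function $\Psi$ is convex, and $\Psi'(2r\ell)\sim\ell/(s^2(r+1))$. Thus $\Psi'\ge c\ell$ throughout the range, and $\log(J_1/J_0)\to\pm\infty$. ∎

### B.2 Proof of Theorem 4

**The true curve and the CLT.** The rate of $\delta_{\mathtt{CLT}}=J_0$ follows from (16). Since $I_k\ge ck$, the sum of the terms beyond a sufficiently large fixed index is negligible. Applying (16) to the remaining terms and using Theorem 1 gives the rate of $\delta_T$.

**The moments accountant.** Write $M(\lambda)=\mathbb EX^\lambda=A+B$ and $\lambda=1+\theta\ell/s^2$. Then

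$$
\log\hat B=\lambda\ell(\theta/2-1),\qquad \log\hat\Gamma_0(\lambda)=-\Lambda\mathcal I_0(\theta)+r\theta\ell/2.
$$

Fix $\eta>0$. We have three estimates.

- For fixed $\theta\in(0,2)$, $B\le2^\lambda\hat B\le e^{-c\ell^2}$. Lemma A.4 gives $\mathcal M(\lambda)\le C\hat A^T$.
- For $0<\theta\le2+\eta$, Lemma A.4 gives $\mathcal M(\lambda)\ge M^T\ge A^T\ge\hat A^T/2$.
- For $\theta>2+\eta$, $\mathcal M(\lambda)\ge M^T\ge\hat B^T\ge e^{T\lambda\ell\eta/2}\ge\lambda^2e^{\lambda\epsilon}$.

Letting $\eta\downarrow0$, the rate of $\delta_{\mathtt{MA}}$ is $\max_{0\le\theta\le2}(\theta x-r\theta^2/2)=I_{\mathtt{MA}}(x)$. The quantity $\inf_\lambda M^Te^{-(\lambda-1)\epsilon}$ has the same rate.

**Conversions from Rényi DP.** Let $\mathrm D_\lambda$ denote Rényi divergence. The guarantee at order $\lambda$ is the larger of $\mathrm D_\lambda(Q^T\|P^T)$ and $\mathrm D_\lambda(P^T\|Q^T)$. Following [3, 18], we use a Bernoulli pair as a witness. Put

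$$
\beta=\Big(1-\frac1{\mathcal M(2)}\Big)\delta_{\mathtt{MA}}(\epsilon+1),\qquad Q'=\mathrm{Bern}(\beta),\qquad P'=\mathrm{Bern}(\beta e^{-\epsilon-1}).
$$

Since $\mathcal M(2)\ge(1+a)^T\ge1+\mu^2$, the sequence $\beta$ has rate $I_{\mathtt{MA}}(x)>0$. For $\lambda\ge2$, the definition of $\delta_{\mathtt{MA}}$ and the monotonicity of $\mathcal M$ give

$$
\mathbb E_{P'}\Big(\frac{dQ'}{dP'}\Big)^\lambda\le1+\beta e^{(\lambda-1)(\epsilon+1)}\le1+\Big(1-\frac1{\mathcal M(2)}\Big)\mathcal M(\lambda)\le\mathcal M(\lambda).
$$

The remaining divergences tend to zero uniformly. Indeed, $\mathrm D_\lambda(Q'\|P')\le\beta e^{\epsilon+1}$ for $\lambda\le2$, and $\mathrm D_\lambda(P'\|Q')\le-\log(1-\beta)$ for all $\lambda$. In contrast, for $\lambda\ge1/2$, the divergence $\mathrm D_\lambda(Q^T\|P^T)$ is at least the squared total variation distance $\delta_T(0)^2$. This is bounded away from zero by Theorem 1.

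For large $T$, the pair $(P',Q')$ therefore satisfies all the Rényi guarantees of $(P^T,Q^T)$. The event $\{1\}$ shows that it requires $\delta\ge(1-e^{-1})\beta$ at level $\epsilon$. No valid conversion can return less.

**The saddle-point approximation.** In our notation, [2, Eqs. (6)–(7)] is

$$
\frac{M(\lambda)^Te^{-(\lambda-1)\epsilon}}{\sqrt{2\pi\big[T\lambda^2(\lambda-1)^2(\log M)''(\lambda)+\lambda^2+(\lambda-1)^2\big]}},
$$

evaluated at the minimizer of $M^Te^{-(\lambda-1)\epsilon}/(\lambda(\lambda-1))$. By the first and third estimates above, this minimizer is $O(\ell)$. Since $M\ge1$ and $-1\le\log X\le sZ_+$,

$$
(\log M)''(\lambda)\le\ell^4+\mathbb E\big[s^2Z^2e^{\lambda sZ};\,sZ>\ell^2\big]\le2\ell^4.
$$

The denominator is therefore $O(T)=e^{o(\Lambda)}$. The numerator is at least $\inf_\lambda M^Te^{-(\lambda-1)\epsilon}$, which has rate $I_{\mathtt{MA}}(x)$. ∎
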